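# A Short Proof of the Limit Theorem for Prediction–Powered Active Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction–Powered Active Testing (PPAT) estimates the risk of a model from adaptively chosen labels, with black–box predictions serving as a control variate. Its confidence intervals rest on a theorem of Ashouritaklimi et al. (2026), which gives consistency, asymptotic normality and a consistent variance estimator, for both a fixed and an estimated control–variate coefficient. We give a short, self–contained proof of the whole theorem. On a finite pool, its hypotheses bound the underlying martingale increments and their conditional variances deterministically. One characteristic–function calculation then yields the normal limit and the limit of the sum of squares together, without appeal to a martingale central limit theorem. The argument also needs less: any bounded moment of order greater than two can replace the fourth moments.

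## 1 Introduction

When labels are costly, a model can often be evaluated on only part of its test pool. Active testing (Kossen et al., 2021) chooses that part sequentially and removes the resulting selection bias with the LURE weights of Farquhar et al. (2021). Ashouritaklimi et al. (2026) add a control variate in the manner of prediction–powered inference (Angelopoulos et al., 2023a,b). Their main result, Theorem 4.1 of their paper, justifies Gaussian confidence intervals for the resulting PPAT estimator.

Their proof, the only one we know, passes through nine numbered results. It identifies a martingale, derives a Lindeberg condition from higher conditional moments, and invokes the martingale central limit theorem (CLT). A second martingale, controlled by fourth moments, handles the variance estimator. Further arguments extend each conclusion to an estimated coefficient. *How much of this does a finite pool require?*

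Most of it can be avoided. If $N$ numbers have a bounded empirical $p$th moment for some $p>2$, then every one of them is $O(N^{1/p})=o(\sqrt N)$. The normalised martingale increments are therefore uniformly small on every sample path. This allows a proof in three steps.

1. A single telescoping sum writes the estimation error as a martingale with deterministic bounds.
2. A Taylor expansion of $e^{\mathrm isx+\mathrm itx^2}$ gives the limits of this martingale and of its sum of squared increments at once.
3. The estimated standard deviation is a Euclidean norm, so one triangle inequality accounts for both the estimated risk and the estimated coefficient.

Beyond elementary facts about convergence, such as Slutsky's lemma, we use only Lévy's continuity theorem. The complete proof is in §A.1–A.3.

## 2 Background

For each labelling budget $M$, we are given a pool of $N=N_M>M$ points, with true losses $\ell\in\mathbb R^N$ and proxy losses $\widetilde\ell\in\mathbb R^N$. Both vectors are deterministic and may depend on $M$. We usually omit this dependence from the notation. For $a\in\mathbb R^N$, write

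$$
\bar a=\frac1N\sum_{i=1}^N a_i,\qquad \|a\|_p=\Big(\frac1N\sum_{i=1}^N|a_i|^p\Big)^{1/p},\qquad \|a\|_\infty=\max_i|a_i|.
$$

Products of vectors are taken coordinatewise. The target is the pool risk $R=\bar\ell$.

### 2.1 Active Testing and LURE

Distinct indices $I_1,\dots,I_M$ are drawn one at a time, and they are the only source of randomness. Let $\mathcal F_m=\sigma(I_1,\dots,I_m)$, and abbreviate $\mathbb E[\,\cdot\mid\mathcal F_m]$ to $\mathbb E_m$. Before round $m$, the unlabelled set is

$$
S_m=\{1,\dots,N\}\setminus\{I_1,\dots,I_{m-1}\},\qquad n_m=|S_m|=N-m+1.
$$

The *proposal* $Q_m$ is the conditional law of $I_m$ given $\mathcal F_{m-1}$. It may depend on the past in any way, subject to the *uniform overlap* condition that, for some $\beta>0$,

$$
Q_m(i)\ge\beta/N\qquad(1\le m\le M,\ i\in S_m).\tag{1}
$$

Summing over $i$ at $m=1$ shows that $\beta\le1$. The LURE estimator of $\bar a$ is

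$$
\widehat\mu(a)=\frac1M\sum_{m=1}^M V_m a_{I_m},\qquad V_m=1-w_m+\frac{w_m}{n_mQ_m(I_m)},\qquad w_m=\frac{N-M}{N-m}\in(0,1].
$$

We also need the per–round estimates and their weights,

$$
A_m(a)=\frac1N\Big(\frac{a_{I_m}}{Q_m(I_m)}+\sum_{k<m}a_{I_k}\Big),\qquad \gamma_m=\frac{Nw_m}{n_m}=\frac{N(N-M)}{(N-m)(N-m+1)}.
$$

### 2.2 The PPAT Estimator

Let $c_i=\widetilde\ell_i-N^{-1}\sum_j\widetilde\ell_j$ be the centred proxy loss. For every $\lambda\in\mathbb R$, the residualised loss $\zeta(\lambda)=\ell-\lambda c$ has pool mean $R$. The PPAT estimator and its variance estimator are

$$
\widehat R(\lambda)=\widehat\mu(\zeta(\lambda)),\qquad \widehat\sigma_M^2(\lambda)=\frac1M\sum_{m=1}^M\gamma_m^2\big\{A_m(\zeta(\lambda))-\widehat R(\lambda)\big\}^2,
$$

and the predictable quadratic variation is

$$
\sigma_M^2(\lambda)=\frac1M\sum_{m=1}^M\frac{\gamma_m^2}{N^2}\bigg[\sum_{i\in S_m}\frac{\zeta_i(\lambda)^2}{Q_m(i)}-\Big(\sum_{i\in S_m}\zeta_i(\lambda)\Big)^2\bigg].
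$$

When $c\ne0$, the least–squares coefficient and its plug–in estimate are

$$
\lambda_M^\dagger=\frac{\overline{\ell c}}{\|c\|_2^2},\qquad \widehat\lambda_M=\frac{\widehat\mu(\ell c)}{\|c\|_2^2}.
$$

## 3 Finite–Sample Properties

Everything we need about the sampling scheme concerns the quantities

$$
X_m(a)=\frac{\gamma_m}{\sqrt M}\{A_m(a)-\bar a\},\qquad \kappa=\frac{N}{\beta(N-M)}.
$$

Note that $X_m(a)$ is linear in $a$, and that $\gamma_m\le N/(N-M)=\beta\kappa\le\kappa$.

**Proposition 3.1 (Martingale representation).** *Assume (1). For every deterministic $a\in\mathbb R^N$,*

$$
\sqrt M\{\widehat\mu(a)-\bar a\}=\sum_{m=1}^M X_m(a),\tag{2}
$$

*where*

$$
\mathbb E_{m-1}[X_m(a)]=0,\qquad \mathbb E_{m-1}[X_m(a)^2]\le\frac{\kappa^2\|a\|_2^2}{M},\qquad |X_m(a)|\le\frac{2\kappa\|a\|_\infty}{\sqrt M}.\tag{3}
$$

*Moreover, $\sum_m\mathbb E_{m-1}[X_m(\zeta(\lambda))^2]=\sigma_M^2(\lambda)$ for every $\lambda\in\mathbb R$.*

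*Proof.* See §A.1.

Since martingale differences are orthogonal, (2) and (3) give

$$
M\,\mathbb E\big[\{\widehat\mu(a)-\bar a\}^2\big]=\mathbb E\sum_{m=1}^M X_m(a)^2\le\kappa^2\|a\|_2^2.\tag{4}
$$

## 4 Asymptotic Properties and Confidence Intervals

We treat the two choices of coefficient together. Write $\Lambda_M$ for the coefficient used by the estimator and $\lambda_M$ for its deterministic target.

- **Fixed case:** $\Lambda_M=\lambda_M=\lambda$, for a constant $\lambda\in\mathbb R$.
- **Plug–in case:** $\Lambda_M=\widehat\lambda_M$ and $\lambda_M=\lambda_M^\dagger$. As in the original theorem, we assume here that $\liminf_M\|c\|_2>0$.

**Theorem 4.1 (Limit theorem for PPAT).** *Suppose that $N/M\to\alpha\in(1,\infty)$, that (1) holds with the same $\beta$ for all large $M$, and that $\|\ell\|_2+\|c\|_2=O(1)$. Then the following hold in both cases.*

1. *(Consistency.) We have $\widehat R(\Lambda_M)-R=O_p(M^{-1/2})$. In the fixed case, $\mathbb E[(\widehat R(\lambda)-R)^2]=O(1/M)$. In the plug–in case, $\mathbb E[(\widehat\lambda_M-\lambda_M^\dagger)^2]=O(\|\ell c\|_2^2/M)$.*

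2. *(Asymptotic normality.) Suppose also that $\sigma_M^2(\lambda_M)\to_p\sigma^2$ for a constant $\sigma^2\in(0,\infty)$, and that*
$$
\|\ell\|_\infty+\|c\|_\infty=o(\sqrt M).\tag{5}
$$
*Then*
$$
\sqrt M\{\widehat R(\Lambda_M)-R\}\Rightarrow\mathcal N(0,\sigma^2),\qquad \widehat\sigma_M^2(\Lambda_M)\to_p\sigma^2,
$$
*and hence $\sqrt M\{\widehat R(\Lambda_M)-R\}/\widehat\sigma_M(\Lambda_M)\Rightarrow\mathcal N(0,1)$.*

*Proof.* See §A.2–A.3.

In particular, with $\Phi$ the standard normal distribution function, the interval

$$
\widehat R(\Lambda_M)\pm\Phi^{-1}(1-\eta/2)\,\widehat\sigma_M(\Lambda_M)/\sqrt M
$$

contains $R$ with probability tending to $1-\eta$.

Condition (5) holds whenever $\|\ell\|_p$ and $\|c\|_p$ are bounded for some $p>2$, because $\|a\|_\infty\le N^{1/p}\|a\|_p$. The theorem therefore contains that of Ashouritaklimi et al. (2026), including the formal versions in their appendix. We check this statement by statement in §A.4.

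## 5 Related Work

**Active testing and inference.** The closest work is that of Ashouritaklimi et al. (2026), to whom the estimator and the theorem are due. We keep their reduction of PPAT to LURE on a general array, their second–moment bound from overlap, and their comparison of $\widehat\lambda_M$ with $\lambda_M^\dagger$. The representation of LURE as a weighted average of the $A_m$ goes back to Farquhar et al. (2021), so §A.1 is a shorter derivation of a known identity.

Hamilton et al. (2025) and Wu et al. (2026) obtain Gaussian limits for related estimators by martingale arguments. Wu et al. weight the rounds equally and allow the predictions to be updated. They use the martingale CLT, assuming variance stabilisation, a Lindeberg condition and a fourth–moment condition.

**Earlier work on finite populations.** The $A_m$ are the ordered estimators of Raj (1956). Tracking the mean of the unsampled points, as we do in §A.1, is the martingale device used by Serfling (1974) for uniform sampling. Conditions on the largest population value, such as (5), are familiar from finite–population CLTs (Hájek, 1960; Li and Ding, 2017).

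**Martingale limit theory.** The conclusions of our Lemma A.1 are special cases of classical results (Brown, 1971; Hall and Heyde, 1980), and we claim no novelty for them. Its proof uses the compensated product from the standard proof of the martingale CLT (Billingsley, 1995, Theorem 35.12), with a quadratic term added to the exponent. General martingale CLTs are commonly reduced to a bounded case by stopping and truncation; see, for example, Rootzén (1983). The point here is that PPAT needs no such reduction.

## 6 Discussion

We have derived the asymptotic theory of PPAT from one identity and one elementary limit lemma. The Lindeberg verification, the higher conditional–moment estimates, the second martingale and the separate plug–in theorems are no longer needed. The fourth–moment assumptions disappear with them, as does the bound on $\|\ell c\|_2$ in all conclusions about the risk.

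As in the original theorem, convergence of $\sigma_M^2(\lambda_M)$ remains a hypothesis. Verifying it for particular adaptive proposals is a separate problem, which we do not address.

## Appendix A: Mathematical Results

### A.1 The Martingale Representation

*Proof of Proposition 3.1.* Let $r_m$ be the mean of $a$ over $S_m$, for $1\le m\le M+1$, and let $U_m=a_{I_m}/(NQ_m(I_m))$. Then $\mathbb E_{m-1}[U_m]=N^{-1}\sum_{i\in S_m}a_i=n_mr_m/N$, and so

$$
\sqrt M\,X_m(a)=\gamma_m\big(U_m-\mathbb E_{m-1}[U_m]\big)=w_m\Big(\frac{a_{I_m}}{n_mQ_m(I_m)}-r_m\Big).\tag{6}
$$

By (1),

$$
|U_m|\le\frac{\|a\|_\infty}{\beta},\qquad \mathbb E_{m-1}[U_m^2]=\frac1{N^2}\sum_{i\in S_m}\frac{a_i^2}{Q_m(i)}\le\frac{\|a\|_2^2}{\beta}.
$$

Since $\gamma_m\le\beta\kappa$ and $\beta\le1$, these two displays give (3) and the formula for $\sigma_M^2(\lambda)$.

To prove (2), fill the unspent budget with the mean of the unlabelled points:

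$$
Y_m=\sum_{k\le m}V_ka_{I_k}+(M-m)\,r_{m+1},\qquad\text{so that}\qquad Y_0=M\bar a,\quad Y_M=M\widehat\mu(a).
$$

Removing $I_m$ changes that mean by $r_{m+1}-r_m=(r_m-a_{I_m})/(N-m)$. Also, $(M-m)/(N-m)=1-w_m$. Hence

$$
Y_m-Y_{m-1}=V_ma_{I_m}-r_m+(1-w_m)(r_m-a_{I_m})=\sqrt M\,X_m(a),
$$

by the definition of $V_m$ and (6). Summing over $m$ gives (2). ∎

### A.2 A Joint Limit for the Sum and the Sum of Squares

We use Lévy's continuity theorem: real random variables $W_M$ converge in distribution to $W$ if $\mathbb E[e^{\mathrm iuW_M}]\to\mathbb E[e^{\mathrm iuW}]$ for every real $u$ (Billingsley, 1995, Theorem 26.3).

**Lemma A.1 (Joint limit).** *For each $M$, let $X_1,\dots,X_M$ be martingale differences with conditional variances $v_m=\mathbb E_{m-1}[X_m^2]$. Suppose that*

$$
|X_m|\le\varepsilon_M,\qquad v_m\le K/M,\qquad \sum_m v_m\to_p\sigma^2,
$$

*where $K$ and $\sigma^2$ are constants and $\varepsilon_M\to0$ is deterministic. Then $\sum_mX_m\Rightarrow\mathcal N(0,\sigma^2)$ and $\sum_mX_m^2\to_p\sigma^2$.*

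*Proof.* Fix $s,t\in\mathbb R$, and put $h(x)=e^{\mathrm isx+\mathrm itx^2}$ and $\theta=\mathrm it-s^2/2$. Implied constants below depend only on $s$, $t$ and $K$. For $|x|\le1$, Taylor's theorem gives

$$
h(x)=1+\mathrm isx+\theta x^2+O(|x|^3).
$$

Since $\mathbb E_{m-1}[|X_m|^3]\le\varepsilon_MK/M$ and $e^{\theta v_m}=1+\theta v_m+O(M^{-2})$, for large $M$ we obtain

$$
\mathbb E_{m-1}[h(X_m)]-e^{\theta v_m}=O(\varepsilon_M/M+M^{-2}).\tag{7}
$$

Let $Z_m=\prod_{k\le m}h(X_k)e^{-\theta v_k}$, with $Z_0=1$. Then

$$
Z_m-Z_{m-1}=Z_{m-1}e^{-\theta v_m}\,\{h(X_m)-e^{\theta v_m}\}.
$$

The factor $Z_{m-1}e^{-\theta v_m}$ is $\mathcal F_{m-1}$–measurable. As $|h|=1$, its modulus is at most $e^{s^2K/2}$. Taking expectations, applying (7) and summing over $m$ gives $\mathbb E[Z_M]=1+O(\varepsilon_M+1/M)\to1$.

Next, the quantity

$$
\Big|\prod_mh(X_m)-e^{\theta\sigma^2}Z_M\Big|=\big|1-e^{\theta(\sigma^2-\sum_mv_m)}\big|
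$$

is uniformly bounded and tends to zero in probability, so its expectation tends to zero. Therefore

$$
\mathbb E\exp\Big(\mathrm is\sum_mX_m+\mathrm it\sum_mX_m^2\Big)\longrightarrow e^{\theta\sigma^2}=e^{-s^2\sigma^2/2}\,e^{\mathrm it\sigma^2}.
$$

Taking $t=0$ gives the normal limit. Taking $s=0$ shows that $\sum_mX_m^2$ converges to the constant $\sigma^2$ in distribution, and hence in probability. ∎

### A.3 Fixed–$\lambda$ and Plug–in PPAT

*Proof of Theorem 4.1.* Since $\alpha>1$, we have $\kappa=O(1)$. Also $\lambda_M=O(1)$, because $|\lambda_M^\dagger|\le\|\ell\|_2/\|c\|_2$ by Cauchy–Schwarz. Thus the deterministic vector $z=\zeta(\lambda_M)$ satisfies $\bar z=R$ and $\|z\|_2=O(1)$.

Put $\Delta=\Lambda_M-\lambda_M$. In the fixed case $\Delta=0$. In the plug–in case, (4) applied to $\ell c$ gives

$$
\big(\mathbb E[\Delta^2]\big)^{1/2}\le\frac{\kappa\|\ell c\|_2}{\|c\|_2^2\sqrt M}\le\frac{\kappa}{\|c\|_2}\cdot\frac{\|\ell\|_\infty}{\sqrt M}.\tag{8}
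$$

As $\zeta(\Lambda_M)=z-\Delta c$ and $\bar c=0$, linearity and (2) give

$$
\sqrt M\{\widehat R(\Lambda_M)-R\}=\sum_mX_m(z)-\Delta\sum_mX_m(c).\tag{9}
$$

**Consistency.** Both sums in (9) are bounded in $L^2$, by (2) and (4). Since $\|\ell\|_\infty\le\sqrt N\|\ell\|_2=O(\sqrt M)$, (8) gives $\Delta=O_p(1)$. Hence (9) is $O_p(1)$, and it is bounded in $L^2$ in the fixed case. Together with the first inequality in (8), this proves part 1.

**Asymptotic normality.** Under (5), we have $\|z\|_\infty=o(\sqrt M)$, and (8) gives $\Delta\to_p0$. By Proposition 3.1, the $X_m(z)$ satisfy the hypotheses of Lemma A.1, so

$$
\sum_mX_m(z)\Rightarrow\mathcal N(0,\sigma^2),\qquad \sum_mX_m(z)^2\to_p\sigma^2.
$$

The last term of (9) is $o_p(1)$, which proves the normal limit.

**Variance estimation.** By definition, $\widehat\sigma_M(\Lambda_M)$ is the Euclidean norm of the vector in $\mathbb R^M$ with coordinates

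$$
X_m(z)-\Delta X_m(c)-\frac{\gamma_m}{\sqrt M}\{\widehat R(\Lambda_M)-R\}.
$$

The triangle inequality and $\gamma_m\le\kappa$ give

$$
\bigg|\widehat\sigma_M(\Lambda_M)-\Big(\sum_mX_m(z)^2\Big)^{1/2}\bigg|\le|\Delta|\Big(\sum_mX_m(c)^2\Big)^{1/2}+\kappa\,|\widehat R(\Lambda_M)-R|.
$$

The first term on the right is $o_p(1)$, because $\Delta\to_p0$ and $\sum_mX_m(c)^2=O_p(1)$ by (4). The second is $o_p(1)$ by part 1. Hence $\widehat\sigma_M(\Lambda_M)\to_p\sigma>0$, and Slutsky's lemma gives the studentised limit. ∎

### A.4 Discussion of Assumptions

We now confirm that Theorem 4.1 covers each formal statement making up the theorem of Ashouritaklimi et al. (2026). The conditions on $N/M$, on overlap, on the convergence of $\sigma_M^2(\lambda_M)$ and, in the plug–in case, on $\liminf_M\|c\|_2$ are the same as theirs. Only the moment conditions differ. For $p\ge2$,

$$
\|c\|_p\le2\|\widetilde\ell\|_p,\qquad \|a\|_2\le\|a\|_p,\qquad \|a\|_\infty\le N^{1/p}\|a\|_p,
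$$

and $N^{1/p}=o(\sqrt M)$ when $p>2$. These inequalities give the following implications.

| Original conclusion | Norms assumed bounded there | Follows from |
|---|---|---|
| Fixed $\lambda$: consistency | $\lVert\ell\rVert_2$, $\lVert\widetilde\ell\rVert_2$ | Part 1 |
| Fixed $\lambda$: normality, variance estimation and intervals | $\lVert\ell\rVert_4$, $\lVert\widetilde\ell\rVert_4$ | Part 2, with $p=4$ |
| Plug–in: rate $O_p(M^{-1/2})$ for $\widehat R(\widehat\lambda_M)-R$ and $\widehat\lambda_M-\lambda_M^\dagger$ | $\lVert\ell\rVert_2$, $\lVert c\rVert_2$, $\lVert\ell c\rVert_2$ | Part 1 |
| Plug–in: normality | in addition, $\lVert\ell\rVert_{2+\delta}$, $\lVert c\rVert_{2+\delta}$ for some $\delta>0$ | Part 2, with $p=2+\delta$ |
| Plug–in: variance estimation and intervals | in addition, $\lVert\ell\rVert_4$, $\lVert c\rVert_4$ | Part 2, with $p=4$ |

Finally, the proposals were arbitrary functions of the past satisfying (1). The proof therefore also covers proposals built from an updated surrogate or from interim estimates of $\lambda$.
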